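# Sequential Decision Making with Stochastic Binary Feedbacks in High Dimensions: Adaptivity Is Worth Less Than One Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who runs $N$ experiments, each ending in success or failure, and then recommends the alternative most likely to succeed. Outcomes follow a logistic or probit model with a centered isotropic Gaussian prior, and the alternatives form a Euclidean ball. We ask how many experiments are saved by choosing them sequentially when the budget is smaller than the number of features. The answer is less than one. For all large $N$, measuring $N+1$ orthogonal alternatives fixed in advance gives a lower failure probability than every sequential policy with $N$ measurements. The optimal failure probability is asymptotic to $Ce^{-c\sqrt N}$ for the logistic link and has order $\beta^N/\sqrt N$ for the probit link, with explicit $C$, $c$ and $\beta$. The knowledge gradient policy attains both optimal exponents. The proofs rest on a sharp inequality for the effect of one binary observation on a strongly log-concave belief.

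## 1 Introduction

In laboratory science and in medicine, an experiment is often expensive and reports only whether a procedure worked. The experimenter may have more attributes to adjust than experiments to spend. Running the experiments one at a time takes longer than running a batch, so it is useful to know what the sequential approach gains.

Wang, Wang and Powell [1] formulate this problem with a Bayesian linear classifier. Their objective is the probability that the final recommendation succeeds. They write down its Bellman equation, note that it is intractable, and develop a knowledge gradient (KG) policy. Their motivation is a small budget, but their theory concerns estimation error and the limit of infinitely many measurements. It leaves open how large the objective can be at a given budget, and how much of that value requires adaptivity. We answer both questions for a ball of alternatives and a budget below the dimension.

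In linear Gaussian models the posterior covariance does not depend on the outcomes, and it is classical that adaptivity often does not help [2, 3]. Related limits are known for sparse recovery [4] and for noisy search under entropy loss [5]. Binary threshold observations behave differently. Kipnis and Duchi [6] show that adaptivity is needed for efficient one-bit estimation of a mean. With adaptive thresholds, reconstruction error can even decay exponentially [7].

The bandit literature treats a similar objective in a different regime. Liu et al. [8] determine minimax simple regret in logistic bandits up to logarithmic factors, with a lower bound for budgets at least quadratic in the dimension. Rajaraman et al. [9] bound the initial learning period of nonlinear bandits on the ball, for a parameter of unit norm and up to logarithmic factors. Bounds of this precision cannot detect the value of one experiment.

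For normal observations, KG is optimal with one measurement, in the infinite-budget limit, and in some special cases [10]. A finite-budget guarantee holds under a submodularity assumption [11]. Its rate for best-arm identification is suboptimal in general [12]. We know of no earlier result matching KG with the optimal policy for binary feedback at small budgets.

Our contributions are the following. 1. We prove a sharp inequality that limits the progress made by one binary measurement. 2. We determine the optimal failure probability, up to a factor tending to one for the logistic link and up to an explicit constant for the probit link. 3. We deduce that adaptivity is worth less than one experiment. 4. We show that KG is within a constant factor of optimal for the logistic link and within a factor $O(\sqrt N)$ for the probit link.

Section 2 sets up the model and Section 3 lists the standard facts we use. Section 4 proves the inequality. Section 5 treats the optimal policy and Section 6 treats KG. The longer calculations are in the appendices.

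## 2 Problem formulation

Measuring an alternative $x\in\mathbb R^d$ produces $y\in\{-1,+1\}$ with probability $\sigma(y\,w^Tx)$, independently given $w$. The link $\sigma$ is either the logistic function $1/(1+e^{-a})$ or the normal distribution function $\Phi$. We write $\phi=\Phi'$, and $Z$ denotes a standard normal variable.

Following [1], take the prior $\mathcal N(0,\lambda^{-1}I)$ and alternatives of norm at most one. After rescaling, this becomes
$$w\sim\mathcal N(0,I_d),\qquad \mathcal X=\{x:\|x\|\le r\},\qquad r=\lambda^{-1/2}.$$
We fix $r>0$. Constants may depend on $r$ and the link, but never on $d$ or $N$.

A policy $\pi$ chooses $x^0,\dots,x^{N-1}$, each using the previous outcomes. Let $q^n$ be the exact posterior after $n$ measurements. Define
$$F(q)=\min_{x\in\mathcal X}\int\sigma(-w^Tx)\,q(dw),\qquad R_N^\pi=\mathbb E^\pi F(q^N),\qquad R_N^*=\inf_d\inf_\pi R_N^\pi .$$
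Thus $R_N^\pi$ is the probability that the best final recommendation fails, and $1-R_N^\pi$ is the objective in [1]. A lower bound on $R_N^*$ applies in every dimension and to every finite set of alternatives inside the ball.

The *orthogonal design*, available when $d\ge N$, measures $re_1,\dots,re_N$ and recommends $rN^{-1/2}\sum_i y^ie_i$. The variables $U_i=y^iw_i$ are independent copies of a variable $U$ with density $2\sigma(ru)\phi(u)$. The failure probability of this design is therefore
$$R_N^{O}=\mathbb E\,\sigma\Big(-\frac r{\sqrt N}\sum_{i=1}^NU_i\Big).\tag{1}$$
We put $\kappa=\mathbb EU>0$ and $M(t)=\mathbb Ee^{-tU}$. Note that $\mathbb EU^2=1$.

## 3 Background: Log-concave beliefs

Call a density *strongly log-concave* if it is proportional to $e^{-\|w\|^2/2-\psi(w)}$ with $\psi$ finite and convex. Multiplication by a positive log-concave function preserves this class. It therefore contains every posterior $q^n$ and every exponential tilt of one. We use the following facts.

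**(B1)** If $w$ is strongly log-concave and $\|u\|=1$, then $S=u^Tw$ is strongly log-concave [13]. Moreover, $S=g(Z)$ for a standard normal $Z$ and an increasing 1-Lipschitz function $g$ [14]. In particular, $\operatorname{Var}S\le1$ and $\mathbb Ee^{t(S-\mathbb ES)}\le e^{t^2/2}$.

**(B2)** A real variable with a log-concave density has log-concave distribution and survival functions [13]. It lies on each side of its mean with probability at least $1/e$ [15].

**(B3)** Let $v=\phi/\Phi$ and $\omega(z)=-v'(z)=v(z)(v(z)+z)$. Then $0<\omega<1$ and $(v(z)+z)(2v(z)+z)>1$ [16]. The last inequality says that $v''>0$, so $\omega$ is decreasing.

**(B4)** Convolution with a Gaussian density does not increase the number of sign changes of a bounded function [17].

**(B5)** Let $Y_i$ be i.i.d. with a density and an everywhere finite moment generating function. Suppose $\mathbb Ee^{-tY_1}$ has minimum $\beta$ at $t>0$, and let $\varsigma^2$ be the variance under that tilt. Then $\mathbb P(\sum_{i\le N}Y_i<0)\sim\beta^N/(t\varsigma\sqrt{2\pi N})$ [18].

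## 4 A Sharp Bound on the Effect of One Measurement

### 4.1 The potential

**Definition 4.1.** For $\alpha>0$ and a finite measure $q$ on $\mathbb R^d$, let
$$J_\alpha(q)=\inf_{\theta\in\mathbb R^d}e^{\alpha\|\theta\|^2/2}\int e^{-\theta^Tw}q(dw),\qquad \beta_\alpha=\min_t e^{\alpha t^2/2}M(t).$$

For a probability measure, $J_\alpha\le1$, and $-\log J_\alpha(q)$ is the Cramér transform at the origin of $q*\mathcal N(0,\alpha I)$. Comparisons of this transform with half-space probabilities appear in [19, 20]. Stability of strong log-concavity under tilting is used in [21] to bound the information in adaptive queries. Here we need the exact effect of one observation.

**Theorem 4.2.** *There is a number $\alpha_0$, equal to $0$ for the logistic link and lying in $(0,r^{-2})$ for the probit link, such that the following holds. For every $\alpha>\alpha_0$, every strongly log-concave $q$ and every $x\in\mathcal X$,*
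$$J_\alpha\big(\sigma(w^Tx)\,q\big)+J_\alpha\big(\sigma(-w^Tx)\,q\big)\ge\beta_\alpha J_\alpha(q).\tag{2}$$
*Consequently, every policy satisfies*
$$\mathbb E^\pi J_\alpha(q^N)\ge\beta_\alpha^N,\tag{3}$$
*with equality for the orthogonal design.*

### 4.2 A one-dimensional Gaussian problem

We will compare an arbitrary measurement with a Gaussian measurement having an offset $c$. Define
$$p(c)=\mathbb E\sigma(rZ+c),\qquad H(c)=\min_te^{\alpha t^2/2}\,\mathbb E\big[\sigma(rZ+c)e^{-tZ}\big].$$
The function $H$ is continuous, $H\le p$, and $2H(0)=\beta_\alpha$. The minimizer $\tau(c)$ is positive because $\mathbb E[Z\sigma(rZ+c)]>0$.

Write $\tau_\pm=\tau(\pm c)$. Let $Q_\pm$ be the probability measures with densities proportional to
$$\sigma\big(\pm(rz+c)\big)\,e^{\mp\tau_\pm z}\,\phi(z).$$
The first-order conditions give $\mathbb E_{Q_\pm}Z=\pm\alpha\tau_\pm$.

**Lemma 4.3.** *For both links, all $\alpha>0$ and all $c$, we have $H(c)+H(-c)\ge\beta_\alpha$.*

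This is a large-deviation counterpart of the property, used in [6], that a central threshold has the largest Fisher information.

**Lemma 4.4.** *There is an $\alpha_0$ in the range stated in Theorem 4.2 such that, if $\alpha>\alpha_0$ and $H(|c|)<\beta_\alpha$, then $Q_+$ stochastically dominates $Q_-$.*

These lemmas are proved in Appendices A and B.

### 4.3 Reduction to the Gaussian problem

The two terms on the left of (2) may use unrelated vectors $\theta$. We join these vectors by a segment and find a tilt on the segment at which both terms can be bounded together.

*Proof of Theorem 4.2.* Fix $\theta_+,\theta_-\in\mathbb R^d$ and put
$$I_\pm=e^{\alpha\|\theta_\pm\|^2/2}\int\sigma(\pm w^Tx)e^{-\theta_\pm^Tw}q(dw).$$
We must show that $I_++I_-\ge\beta_\alpha J_\alpha(q)$.

*Step 1: tilting.* Choose a line $\theta(s)=\theta_0+su$, with $\|u\|=1$ and $\theta_0\perp u$, such that $\theta_\pm=\theta(s_\pm)$ and $s_-\le s_+$. For $s\in[s_-,s_+]$, let $\mathbb E_s$ denote expectation under the law proportional to $e^{-\theta(s)^Tw}q$, and let
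$$W(s)=e^{\alpha\|\theta(s)\|^2/2}\int e^{-\theta(s)^Tw}q(dw)\ \ge J_\alpha(q).$$
Set $t_\pm=|s_\pm-s|$ and $S=u^Tw-\alpha s$. Expanding the squares gives
$$I_\pm=W(s)\,e^{\alpha t_\pm^2/2}\,\mathbb E_s\big[\sigma(\pm w^Tx)e^{\mp t_\pm S}\big].\tag{4}$$
Define $c=c_s$ by $p(c)=\mathbb E_s\sigma(w^Tx)$. Both $W(s)$ and $c_s$ are continuous in $s$.

*Step 2: rearrangement.* By (B1), under the tilted law $S=g(Z)$ with $g$ increasing and 1-Lipschitz. Also, $w^Tx$ has the law of $B(Z)$ for a nondecreasing $r$-Lipschitz function $B$. For every $z$,
$$\mathbb E_s[\sigma(w^Tx);Z\le z]\ge\int_{-\infty}^z\sigma(B(a))\phi(a)\,da\ge\int_{-\infty}^z\sigma(ra+c)\phi(a)\,da.$$
The first inequality holds because an integral over an event of given probability is smallest on the lowest quantiles. For the second, $\sigma(B(a))-\sigma(ra+c)$ has Gaussian mean zero and can change sign only from positive to negative.

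Both inequalities are equalities at $z=\infty$. Taking complements therefore gives
$$\mathbb E_s[\sigma(-w^Tx);Z>z]\ge\int_z^\infty\sigma(-ra-c)\phi(a)\,da.$$
Since $e^{-t_+g}$ is nonincreasing and $e^{t_-g}$ is nondecreasing, integration over their level sets yields
$$\mathbb E_s\big[\sigma(\pm w^Tx)e^{\mp t_\pm S}\big]\ge\mathbb E\big[\sigma(\pm(rZ+c))e^{\mp t_\pm g(Z)}\big].\tag{5}$$

*Step 3: one of the two terms is large.* The right side of (5) equals
$$H(\pm c)\,e^{-\alpha\tau_\pm^2/2}\,\mathbb E_{Q_\pm}e^{\pm\tau_\pm Z\mp t_\pm g(Z)}.$$
Put $D_\pm=\mathbb E_{Q_\pm}[g(Z)-Z]$. Jensen's inequality and (4) give
$$I_\pm\ge W(s)H(\pm c)\exp\Big(\frac\alpha2(t_\pm-\tau_\pm)^2\mp t_\pm D_\pm\Big).$$
Suppose that $H(|c|)<\beta_\alpha$. The function $g(z)-z$ is nonincreasing, so Lemma 4.4 gives $D_+\le D_-$. Hence $D_+\le0$ or $D_-\ge0$, and
$$I_+\ge W(s)H(c)\quad\text{or}\quad I_-\ge W(s)H(-c).\tag{6}$$

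*Step 4: connectedness.* Let $h(c)=H(c)$ for $c\ge0$, and $h(c)=\max\{0,\beta_\alpha-H(-c)\}$ for $c<0$. Then $h$ is continuous and $h(c)+h(-c)\ge\beta_\alpha$. Lemma 4.3 gives $h\le H$. Consider the closed sets
$$G_\pm=\{s\in[s_-,s_+]:I_\pm\ge W(s)h(\pm c_s)\}.$$
They cover the interval. Indeed, (6) applies if $H(|c_s|)<\beta_\alpha$, and otherwise one of $h(\pm c_s)$ is zero. Both sets are nonempty, since (4) at $s=s_\pm$ reads $I_\pm=W(s)p(\pm c_s)$.

An interval is connected, so some $s$ lies in both sets. At that point
$$I_++I_-\ge\beta_\alpha W(s)\ge\beta_\alpha J_\alpha(q),$$
which proves (2).

Since $J_\alpha$ is homogeneous, the left side of (2) is the expected potential of the next posterior. Also $J_\alpha(q^0)=1$, so (3) follows by induction. Under the orthogonal design the posterior is a product. Each measured coordinate contributes $\beta_\alpha$ to $J_\alpha$, and each other coordinate contributes $1$. ∎

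The proof uses only that the prior is strongly log-concave and centered. All our lower bounds hold for such priors.

## 5 The Optimal Probability of Failure

### 5.1 Logistic link

**Theorem 5.1.** *Let $\sigma$ be logistic and $N\ge5$. Put $t=r/\sqrt N$ and*
$$\gamma_N=\exp\Big(\frac{r^2M'(t)}{2tM(t)}\Big)=e^{-r\kappa\sqrt N/2+O(1)}.$$
*Then*
$$\frac{M(t)^N}{1+2e^{r^2}\gamma_N}\le R_N^*\le R_N^O\le M(t)^N.$$
*In particular, $R_N^*\sim R_N^O\sim\exp\big(-r\kappa\sqrt N+r^2(1-\kappa^2)/2\big)$.*

The proof is in Appendix C. It also shows that the orthogonal design exactly minimizes the expected exponential loss $e^{-w^Tx}$ of the recommendation, among all policies, whenever $5\le N\le d$.

### 5.2 Probit link

Let $\rho=r/\sqrt{1+r^2}$, and let $s_*>0$ be the unique solution of $s=\rho^4v(-s)$. Define
$$\beta=2\Phi(-s_*)\,e^{s_*^2/(2\rho^4)},\qquad \vartheta=\sqrt{1+s_*^2-s_*v(-s_*)}.$$

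**Theorem 5.2.** *Let $\sigma=\Phi$. Then $\beta<\vartheta<1$, and*
$$R_N^O\sim\frac{\rho^2\beta^N}{s_*\vartheta\sqrt{2\pi N}},\qquad(\vartheta-o(1))\,R_N^O\le R_N^*\le R_N^O.$$

The proof is in Appendix D. For example, $\lambda=1$ gives $\beta\approx0.9093$ and $\vartheta\approx0.9103$. Asymptotically, one more orthogonal experiment multiplies the failure probability by the first number. Full adaptivity cannot multiply it by less than the second.

The two links are often treated as interchangeable, but here they lead to different budgets. In sufficiently high dimension, failure probability $\epsilon$ takes order $\log(1/\epsilon)$ probit experiments and order $\log^2(1/\epsilon)$ logistic experiments.

### 5.3 The value of adaptivity

**Theorem 5.3.** *For either link and every $r>0$, there is an $N_0$ such that*
$$R_{N+1}^O<R_N^*\le R_N^O\qquad\text{for all }N\ge N_0.$$

*Proof.* For the probit link, $R_{N+1}^O/R_N^O\to\beta<\vartheta$, so Theorem 5.2 applies.

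For the logistic link, Taylor expansion gives a constant $c_3$ with
$$N\log M(r/\sqrt N)=-r\kappa\sqrt N+\frac{r^2(1-\kappa^2)}2+\frac{c_3}{\sqrt N}+O(1/N).\tag{7}$$
Replacing $N$ by $N+1$ lowers this expression by $r\kappa/(2\sqrt N)+O(1/N)$. The logarithms of the two bounds in Theorem 5.1 differ by only $O(\gamma_N)$. ∎

## 6 Knowledge Gradient Policy

With exact posteriors, the KG policy of [1] chooses a measurement that minimizes $\mathbb E[F(q^{n+1})\mid q^n]$. It does not use the horizon $N$. Ties may be broken arbitrarily.

**Theorem 6.1.** *Let $d\ge N+1$ and $N\ge1$.*

1. *For the logistic link, $R_N^{\rm KG}\le Ce^{-r\kappa\sqrt N}$, and hence $R_N^{\rm KG}\le C'R_N^*$.*
2. *For the probit link, $R_N^{\rm KG}\le\beta^N/2$, and hence $R_N^{\rm KG}\le C'\sqrt N\,R_N^*$.*

*For both links, $\log R_N^{\rm KG}/\log R_N^*\to1$.*

The proof, in Appendix E, compares each KG decision with a measurement in an unexplored direction.

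## 7 Conclusion

For a ball of alternatives, a centered isotropic prior and a large budget below the dimension, one extra experiment in a fixed design outweighs all sequential planning. The same analysis gives the optimal failure rates and shows that KG attains their exponents.

The threshold $N_0$ depends on the prior precision, and we have not made it explicit. We do not know whether the orthogonal design exactly minimizes the failure probability for every $N\le d$. For smaller sets of alternatives or budgets above the dimension, our lower bounds still hold but need not be attained. Theorem 6.1 concerns exact posteriors and does not cover the approximate updates implemented in [1].

## A Proof of Lemma 4.3

Completing the square gives, for either link,
$$H(c)=\min_te^{(1+\alpha)t^2/2}p(c-rt).\tag{8}$$

### A.1 Probit link

For $k\in(0,1)$, let $K(b)=\min_se^{s^2/(2k)}\Phi(b-s)$. By (B3), the map $z\mapsto z+kv(z)$ is an increasing convex bijection of $\mathbb R$. Let $z(b)$ be its inverse, and put
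$$\ell(b)=v(z(b))=(b-z(b))/k.$$
The function $\ell$ is convex. The logarithm of the objective defining $K$ is strictly convex in $s$, with minimizer $k\ell(b)$. Hence
$$(\log K)'=\ell,\qquad K'=\phi(z)e^{k\ell^2/2}.$$

Let $b>0$, and use subscripts $1$ and $2$ for values at $b$ and $-b$. Then $z_1>z_2$ and $z_1+z_2=-k(\ell_1+\ell_2)$. Since $z+v(z)$ is increasing,
$$2\log\frac{K'(b)}{K'(-b)}=k(\ell_1+\ell_2)\big[(z_1+\ell_1)-(z_2+\ell_2)\big]>0.$$
Therefore
$$K(b)+K(-b)\ge2K(0).\tag{9}$$
For the probit link, $p(c)=\Phi(c/\sqrt{1+r^2})$, so (8) gives
$$H(c)=K(b),\qquad\tau(c)=\frac{k\ell(b)}\rho,\qquad\text{where } b=\frac c{\sqrt{1+r^2}},\quad k=\frac{\rho^2}{1+\alpha}.\tag{10}$$
The lemma follows in this case.

### A.2 Logistic link

*Step 1: a refinement of (9).* Let $a>0$, let $b$ be real, and suppose $\bar s=(s_1+s_2)/2>0$. We claim that
$$e^{as_1^2/2}\Phi(b-s_1)+e^{as_2^2/2}\Phi(-b-s_2)\ge2\min_{0\le s\le\bar s}e^{as^2/2}\Phi(-s).\tag{11}$$
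Put $\bar a=v(-\bar s)/\bar s>1$. If $a\ge\bar a$, apply (9) with $k=1/a$. The minimizer defining $K(0)$ then lies in $[0,\bar s]$, and equals $\bar s$ when $a=\bar a$.

For general $a$, substitute $s_{1,2}=\bar s\pm\eta/a$ and $b=u+\eta/a$. The left side of (11) becomes
$$e^{a\bar s^2/2}\cdot e^{\eta^2/(2a)}\big[e^{\bar s\eta}\Phi(u-\bar s)+e^{-\bar s\eta}\Phi(-u-\bar s)\big].$$
At $a=\bar a$, the expression after the dot is at least $2\Phi(-\bar s)$ for all $u,\eta$. It does not decrease when $a$ decreases. This proves (11).

*Step 2: the function $T=\Phi^{-1}\circ p$ is concave on $[0,\infty)$.* The function $T$ is odd and smooth. Gaussian integration by parts and rearrangement give
$$0<rp'(z)=\mathbb E[Z\sigma(z+rZ)]<\mathbb E[Z;Z>-T(z)]=\phi(T(z)),$$
so $0<T'<1/r$. Also, $1-p(z)\ge\sigma(-z)/2$ implies that $T(z)/z\to0$ as $z\to\infty$.

Take a line $mz+b$ with $0<m<1/r$. There are $m_0>0$ and $b_0$ such that $\Phi(mz+b)=\mathbb E\Phi(m_0(z+rZ)+b_0)$. With $u=m_0y+b_0$, the difference $\sigma(y)-\Phi(u)$ has the sign of
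$$y-\log\frac{\Phi(u)}{\Phi(-u)}.$$
The derivative of this function is $1-m_0(v(u)+v(-u))$, which is strictly concave. The function therefore has at most three zeros. By (B4), $T(z)-mz-b$ has at most three sign changes.

It follows that $T(z)/z$ is nonincreasing for $z>0$. Otherwise some $T(z)-mz$ would have signs $-,+,-$ on the positive axis, and hence at least five sign changes by oddness.

Now suppose that $T$ is not concave on $(0,\infty)$. Slightly lowering a chord gives a line for which $T(z)-mz-b$ has signs $+,-,+$ at three positive points. If $b\le0$, this is impossible because $(T(z)-mz-b)/z$ is nonincreasing. If $b>0$, the negative signs at $0$ and near $+\infty$ give four sign changes, which is also impossible.

*Step 3: comparison.* Put $a=(1+\alpha)/r^2$, $s_1=r\tau(c)$ and $s_2=r\tau(-c)$. Let $\bar s$ be their mean and $m=T(\bar s)/\bar s$. Since $T'$ is even and unimodal, its integral over an interval of length $2\bar s$ is at most $2T(\bar s)$. Hence
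$$T(c-s_1)+T(-c-s_2)\ge-2m\bar s.$$
With $b=T(c-s_1)+ms_1$, equation (8) now gives
$$H(c)+H(-c)\ge e^{as_1^2/2}\Phi(b-ms_1)+e^{as_2^2/2}\Phi(-b-ms_2).$$
By (11), applied with $a/m^2$ and $ms_i$, this is at least $2\min_{0\le s\le\bar s}e^{as^2/2}\Phi(-ms)$. Concavity gives $ms\le T(s)$ on this interval, so $\Phi(-ms)\ge p(-s)$. The bound is therefore at least $2H(0)$. ∎

## B Proof of Lemma 4.4

We show that $dQ_+/dQ_-$ is nondecreasing, which implies stochastic dominance.

For the logistic link, this ratio is proportional to $e^{(r-\tau_+-\tau_-)z}$. The mean of $Q_+$ is positive and that of $Q_-$ is negative, so the ratio is increasing.

For the probit link, use the notation of (10) and put $j=1-k$. By convexity of $v$, the logarithmic derivative of the ratio satisfies
$$r\big(v(rz+c)+v(-rz-c)\big)-\tau_+-\tau_-\ge r\sqrt{8/\pi}-\tau_+-\tau_-.$$
It suffices to show that $(\tau_++\tau_-)^2\le8r^2/\pi$.

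At $\alpha=r^{-2}$ we have $k=\rho^4$ and $k(1+\sqrt k)/j=\rho^2r^2$. The expression $k(1+\sqrt k)/j$ decreases with $\alpha$, and $5/2<8/\pi$. We can therefore choose $\alpha_0\in(0,r^{-2})$ so that
$$\frac52\cdot\frac{k(1+\sqrt k)}{j}\le\frac8\pi\rho^2r^2\qquad\text{for }\alpha>\alpha_0.\tag{12}$$

Define $b_*>0$ by
$$b_*^2=j(1+3j)\quad\text{if }k\ge\tfrac34,\qquad b_*^2=1.6\,j/k\quad\text{if }k<\tfrac34.$$
In both cases,
$$\frac{b_*^2}j+4\le\frac52\cdot\frac{1+\sqrt k}k.\tag{13}$$
In the first case, use $1/k\ge1+j$ and $1/\sqrt k\ge1+j/2$. In the second, (13) says $1.6+4k\le2.5(1+\sqrt k)$. This holds at $k=0$ and $k=3/4$, and between them by concavity.

We prove below that
$$K(b_*)\ge2K(0).\tag{14}$$
Granting this, $H(|c|)<\beta_\alpha$ implies $|b|<b_*$. The inequality $\omega<1$ gives $\ell(b)(b+j\ell(b))<1$. Solving this quadratic inequality at $b$ and $-b$ yields
$$\ell(b)+\ell(-b)\le\sqrt{b^2+4j}\,/j.$$
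Thus (10), (13) and (12) give the required bound,
$$(\tau_++\tau_-)^2\le\frac{k^2}{\rho^2j}\Big(\frac{b_*^2}j+4\Big)\le\frac8\pi r^2.$$
It remains to prove (14). Write $b=b_*$.

*Case $k\ge3/4$.* Put $L=0.7/b$ and $z=b/2-kL$. Then
$$(L+z)(2L+z)=\frac{j(1+3j)}4+0.35(1+2j)+0.49\,\frac{1+j}{1+3j}.$$
This is convex in $j$, with values $0.84$ at $j=0$ and $63/64$ at $j=1/4$. It is therefore below one, and (B3) forces $v(z)\ge L$.

The function $l\mapsto l-v(b/2-kl)$ is increasing and vanishes at $\ell(b/2)$. Hence $\ell(b/2)\ge L$. By convexity of $\ell$,
$$\log\frac{K(b)}{K(0)}=\int_0^b\ell\ge b\,\ell(b/2)\ge0.7>\log2.$$

*Case $k<3/4$.* Here $b>0.73>kv(0)$, so the minimizer defining $K(b)$ lies in $[0,b]$. Since $\omega$ is decreasing and $\omega(0)=2/\pi$,
$$\log\Phi(b-s)\ge\log\Phi(b)-v(b)s-s^2/\pi\qquad(0\le s\le b),$$
$$\log(2\Phi(-s))\le-v(0)s-s^2/\pi\qquad(s\ge0).$$
Put $D=1/k-2/\pi$. Minimizing the resulting quadratics gives
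$$\log K(b)\ge\log\Phi(b)-\frac{v(b)^2}{2D},\qquad\log(2K(0))\le-\frac1{\pi D}.$$
Since $v(b)\le v(0.73)<0.4$, it suffices to show that $-D\log\Phi(b)\le0.238$.

We have $D\le0.4+0.625b^2$, so
$$-D\log\Phi(b)\le(0.4+0.625b^2)\,\frac{\Phi(-b)}{\Phi(b)}.$$
The quadratic factor has logarithmic derivative at most $1.25$, whereas $v(-b)\ge v(-0.73)>1.31$. The right side therefore decreases for $b\ge0.73$. Its value at $0.73$ is below $0.223$, because $\Phi(-0.73)<0.233$. ∎

## C Proof of Theorem 5.1

We first compare logistic and exponential loss. Let $q$ be strongly log-concave, $x\in\mathcal X$ and $A=w^Tx$. If $f=\mathbb E_q\sigma(-A)\le1/2$, then
$$f\le\mathbb E_qe^{-A}\le f\,(1+2e^{r^2}f).\tag{15}$$
The first inequality is pointwise. For the second, let $\tilde q=\sigma(-A)q/f$, which is strongly log-concave. Then
$$\mathbb E_{\tilde q}e^A=\frac{1-f}f,\qquad\mathbb E_qe^{-A}=f\,(1+\mathbb E_{\tilde q}e^{-A}).$$
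By (B1), $\mathbb E_{\tilde q}e^A\,\mathbb E_{\tilde q}e^{-A}\le e^{r^2}$, and (15) follows.

Next,
$$M(t)=\mathbb E\big[e^{(r/2-t)Z}/\cosh(rZ/2)\big]$$
is strictly convex and symmetric about $r/2$. For $N\ge5$ and $t=r/\sqrt N$, the number $\alpha=-M'(t)/(tM(t))$ is therefore positive. By log-convexity of $M$, this $t$ is the minimizer defining $\beta_\alpha$. Thus
$$\gamma_N=e^{-\alpha r^2/2},\qquad\gamma_N\beta_\alpha^N=M(t)^N.$$

Choosing $\theta=x$ in Definition 4.1 gives $\gamma_NJ_\alpha(q)\le\mathbb E_qe^{-w^Tx}$ for every $x\in\mathcal X$. By (3), every policy has expected exponential loss at least $M(t)^N$. The orthogonal design attains this value, which also gives $R_N^O\le M(t)^N$.

Finally, for every posterior $q$,
$$F(q)\ge\frac{\gamma_NJ_\alpha(q)}{1+2e^{r^2}\gamma_N}.$$
If $F(q)>\gamma_N$, this follows from $J_\alpha\le1$. Otherwise apply (15) to the optimal recommendation, noting that $F(q)\le1/2$ because $0\in\mathcal X$. Taking expectations proves the lower bound. The asymptotic formulas follow from (7) and $\alpha=\kappa/t+O(1)$. ∎

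## D Proof of Theorem 5.2

*The orthogonal design.* Here $M(t)=2e^{t^2/2}\Phi(-\rho t)$. By (1),
$$R_N^O=\mathbb P\Big(\sum_{i\le N}(U_i+\varepsilon_i/r)<0\Big),$$
where the $\varepsilon_i$ are independent standard normal variables. Each summand has Laplace transform $2e^{t^2/(2\rho^2)}\Phi(-\rho t)$. Its minimum is $\beta=\beta_{1/r^2}$, attained at $t_*=s_*/\rho$. The tilted variance is
$$\rho^{-2}-\rho^2\omega(-s_*)=\vartheta^2/\rho^2,$$
which shows that $\vartheta<1$. The formula for $R_N^O$ follows from (B5).

*A lower bound for one belief.* Let $0<\delta<1$ and $\alpha=(1-\delta)/r^2$. We claim that every strongly log-concave $q$ satisfies
$$F(q)\ge\frac{J_\alpha(q)}{e+\sqrt{2\pi(1+r^2)/(e\delta)}}.\tag{16}$$
Fix $x\in\mathcal X$ and put $Y=w^Tx+\varepsilon$, with $\varepsilon$ an independent standard normal variable. Its failure probability is $\mathbb P(Y<0)$. If $\mathbb EY\le0$, this is at least $1/e$ by (B2), which suffices.

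Otherwise $\mathbb Ee^{-tY}$ attains its minimum $m$ at some $t>0$. Under the tilted law, $-Y$ is centered. Let $g$ be its density and $\bar G$ its survival function.

A centered strongly log-concave density $e^{\psi}\phi$ has $\psi$ concave. Jensen's inequality gives $\psi(0)\ge\int\psi e^\psi\phi\ge0$, the integral being a relative entropy. Applying this to a marginal of the tilted vector $(w,\varepsilon)$ gives
$$g(0)\ge\big(2\pi(1+r^2)\big)^{-1/2}.$$
By (B2), $\bar G(0)\ge1/e$. Log-concavity of $\bar G$ also shows that $-Y$, conditioned to be positive, is stochastically smaller than an exponential variable of rate $g(0)/\bar G(0)$. Undoing the tilt,
$$\mathbb P(Y<0)=m\int_0^\infty e^{-tz}g(z)\,dz\ge\frac m{1/\bar G(0)+t/g(0)}\ge\frac m{e+t\sqrt{2\pi(1+r^2)}}.$$
Taking $\theta=tx$ in Definition 4.1 gives $J_\alpha(q)\le me^{-\delta t^2/2}$. Since $te^{-\delta t^2/2}\le(e\delta)^{-1/2}$, we obtain (16).

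*A lower bound for every policy.* Choose $\delta=r^2/(Nt_*^2)$. For large $N$ we have $\alpha>\alpha_0$, so (3) applies. The derivative of $\log\beta_\alpha$ at $\alpha=r^{-2}$ is $t_*^2/2$, and hence $\beta_\alpha^N\sim e^{-1/2}\beta^N$. Taking expectations in (16),
$$R_N^*\ge(1-o(1))\frac{\rho\,\beta^N}{t_*\sqrt{2\pi N}}=(\vartheta-o(1))R_N^O.$$

*Comparison of the constants.* Let $X$ have the law of $Z-s_*$ conditioned on $Z>s_*$, and let $\mathsf h(X)$ be its differential entropy. Direct integration gives
$$\mathbb EX^2=\vartheta^2,\qquad\mathsf h(X)=\log\big(\sqrt{2\pi}\,\Phi(-s_*)\big)+\frac{1+s_*v(-s_*)}2.$$
Thus $e^{2\mathsf h(X)}=(\pi e/2)\beta^2$. Among positive variables with second moment $\vartheta^2$, the half-normal law uniquely maximizes entropy, and it has $e^{2\mathsf h}=(\pi e/2)\vartheta^2$. Since $s_*>0$, the variable $X$ is not half-normal. Therefore $\beta<\vartheta$. ∎

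## E Proof of Theorem 6.1

Fix $n<N$ and condition on the history. Let $x$ attain $f=F(q^n)$, and put $A=w^Tx$. Since $d\ge N+1$, there is a unit vector $u$ orthogonal to $x$ and to all previous measurements. Under $q^n$, the variable $u^Tw$ is standard normal and independent of $A$.

Consider measuring $ru$, observing $y$, and recommending $x\cos\xi+y\,ru\sin\xi\in\mathcal X$. By definition, KG does at least as well in one step. Its conditional expected next failure probability $f'$ therefore satisfies
$$f'\le\mathbb E\,\sigma(-A\cos\xi-rU\sin\xi),\qquad0\le\xi\le\pi/2,\tag{17}$$
with $U$ independent of $A$.

### E.1 Probit link

Let $\varepsilon_1,\varepsilon_2$ be independent standard normal variables. Let $G$ be the distribution function of $A+\varepsilon_1$, so that $G(0)=f$. By (B2), $G(z)\le fe^{hz}$, where $h=G'(0)/G(0)>0$.

Write the probit noise as $\varepsilon_1\cos\xi+\varepsilon_2\sin\xi$, and choose $\tan\xi=t_*/(rh)$. Then (17) gives
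$$f'\le\mathbb E\,G\big(-(rU+\varepsilon_2)\tan\xi\big)\le f\,M(t_*)e^{t_*^2/(2r^2)}=\beta f.$$
Since $F(q^0)=1/2$, induction yields $R_N^{\rm KG}\le\beta^N/2$.

### E.2 Logistic link

First suppose that $f$ is small, and put $L=\log(1/f)$. In (17), use $\sigma(-a)\le e^{-a}$ together with
$$\mathbb Ee^{-A\cos\xi}\le(\mathbb Ee^{-A})^{\cos\xi},\qquad M(t)\le e^{-\kappa t+t^2/2},\qquad\tfrac12\sin^2\xi\le1-\cos\xi.$$
By (15), this gives
$$\log(1/f')+r^2\ge(L+r^2-2e^{r^2}f)\cos\xi+r\kappa\sin\xi.$$
Maximizing over $\xi$ yields $\log(f/f')\ge r^2\kappa^2/(2L)-O(L^{-2})$. Hence there are constants $C_1>0$ and $f_0\in(0,1/2)$ such that, for $f\le f_0$,
$$f'\le f-\psi(f),\qquad\psi(f)=\frac{r^2\kappa^2f}{2(\log(1/f)+C_1)}.$$
The function $\psi$ is increasing and convex, and $\psi(0+)=\psi'(0+)=0$.

Next suppose that $f\in[f_0,1/2]$. Since $\operatorname{Var}A\le r^2$, Chebyshev's inequality bounds $|\mathbb EA|$ in terms of $r$ and $f_0$. Thus $\mathbb EA^2$ is uniformly bounded and $\mathbb E\sigma'(A)$ is uniformly positive. Taylor expansion of (17) gives
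$$f'\le f-r\kappa\,\xi\,\mathbb E\sigma'(A)+O(\xi^2),$$
with a uniform remainder. A small fixed $\xi$ then gives $f'\le f-\eta$ for a constant $\eta>0$.

Choose $f_1\in(0,f_0]$ with $\psi(f_1)+\psi'(f_1)\le\eta$. Every tangent line to $\psi$ at a point of $(0,f_1]$ lies below $\psi$ on $(0,f_0]$ and below $\eta$ on $[f_0,1/2]$. Write $R_n=R_n^{\rm KG}$. Using the tangent at $\min\{R_n,f_1\}$ and taking expectations, we obtain
$$R_{n+1}\le R_n-\psi(\min\{R_n,f_1\}).$$
After a bounded number $n_0$ of steps, $R_n\le f_1$. From then on, $z_n=\log(1/R_n)+C_1$ satisfies $z_{n+1}\ge z_n+r^2\kappa^2/(2z_n)$, and so $z_{n+1}^2\ge z_n^2+r^2\kappa^2$. For $N\ge n_0$ it follows that
$$R_N\le\exp\big(C_1-r\kappa\sqrt{N-n_0}\big)\le Ce^{-r\kappa\sqrt N}.$$
Increasing $C$ covers $N<n_0$. The comparisons with $R_N^*$ follow from Theorems 5.1 and 5.2. ∎
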